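\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\dd}{\mathrm{d}}

\title{The Continuity Correction for Robust Upper Prices\\ of Lookback Options}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust price bounds for lookback options are computed in discrete time, whereas their theory is set in continuous time. We determine the difference to first order. Finitely many marginals are given, with a finite moment of some order $p>1$. The payoff is a continuous function of linear growth of the prices at the maturities and of maxima between maturities, with bounded, continuous and non-negative derivatives in the maxima. We show that the upper price with $T$ time steps, shared between the periods in asymptotically fixed positive proportions, is $V_\infty-\Lambda/T+o(1/T)$, where $V_\infty$ is the upper price over continuous martingales. The constant $\Lambda$ is the minimum of an explicit quantisation functional over the continuous-time optimisers. We evaluate it for strictly increasing one-period lookbacks with irreducible marginals, and deduce the sharp first-order correction to the Blackwell--Dubins bound for martingales with $T$ steps.
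\end{abstract}

\section{Introduction}

Call prices at a given maturity determine the law of the underlying asset at that date. The robust upper price of an exotic option is its largest expected payoff over all martingales with these marginals. For options on the maximum, this problem has a rich theory in continuous time. Blackwell and Dubins \cite{BD} bounded the law of the maximum of a martingale in terms of its terminal law, and the bound is attained by the constructions of Dubins and Gilat \cite{DG} and of Az\'ema and Yor \cite{AY}. Hobson \cite{H98a} turned this into a robust price and hedge. Extensions cover a non-trivial initial law \cite{H98b}, several marginals \cite{BCH,BHR,HOST}, and joint functions of the maximum and the terminal value \cite{HK}. These results allow an unlimited number of time steps.

A traded contract has finitely many fixing dates, and so does a numerical method. Engstr\"om, K\"allblad and Karlsson \cite{EKK} developed an algorithm for martingale optimal transport (MOT) that handles many dates, including dates at which no marginal is prescribed. They observed numerically that the upper price of a lookback option approaches the Az\'ema--Yor value as the number $T$ of steps grows, and proposed to approximate optimal Skorokhod embeddings in this way \cite[Example 5.4 and Remark 5.5]{EKK}. This raises the question of how much of the continuous-time price is lost with $T$ steps.

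Within the Black--Scholes model the answer is the continuity correction of Broadie, Glasserman and Kou \cite{BGK}, which has order $T^{-1/2}$. On the robust side, only special cases seem to be known. For a single one-touch option, two steps suffice \cite[Section 7.4]{FS}. Hill and Kertz \cite{HiK} found the largest expected maximum of a $T$-step martingale in $[0,1]$, which settles the case of a two-point terminal law. Cox \cite{Cox84} found the best constant in Doob's $L^p$ inequality with $T$ steps; there the terminal law is free, and the constant converges at rate $T^{-2/3}$. The error bounds of Guo and Ob\l\'oj \cite{GO} concern discretisation in space at a fixed number of dates. We are not aware of a first-order result in $T$ for a general prescribed marginal.

This article gives such a result for any finite family of marginals with a moment of order $p>1$. The payoffs are those that are non-decreasing and continuously differentiable in the maxima, subject to the bounds of Assumption~\ref{ass}. Theorem~\ref{thm:main} states that
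\[
V_T=V_\infty-\frac{\Lambda}{T}+o\Big(\frac1T\Big)
\]
and identifies $\Lambda$ as the value of a secondary optimisation over the continuous-time optimisers. The marginals need not have densities, the optimiser need not be known or unique, and no optimal hedge is required to exist. In the setting of \cite[Example 5.4]{EKK}, the constant is
\[
\Lambda=\frac12\Big(\int\sqrt{f(b)}\,\dd b\Big)^2,
\]
where $f$ is the density of the absolutely continuous part of the law of the Az\'ema--Yor maximum.

The proof compares the two problems in both directions. Every discrete-time martingale is, as far as its maxima are concerned, a mixture of ladders, which climb through fixed levels until they fall. Filling in a ladder by a Brownian motion raises the maximum by an amount that we bound from below. Conversely, we sample a continuous-time optimiser at suitable levels. A fixed grid does not suffice in general, since the best spacing depends on where the price would go if it fell. We therefore disclose part of this information in advance, while preserving all marginals exactly.

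Several ingredients are borrowed. The description of continuous martingales that we use is due to Rogers \cite{Rog}, and the decomposition into two-point laws to Hall \cite{Hall}. The square-root rule for the density of levels, and the treatment of the tails, follow high-resolution quantisation \cite{GL}. Filtrations are encoded by iterated conditional laws as in \cite{BBP}, and the theorem has the form of an expansion by $\Gamma$-convergence \cite{AB}.

Section~\ref{sec:problem} sets up the two pricing problems. Section~\ref{sec:main} contains the expansion and its proof, and Section~\ref{sec:explicit} computes the constant in several cases. Three lemmas are proved in the appendix.

\subsection*{Notation and conventions}

We write $\chi_B$ for the indicator of $B$, and $\E[U;B]:=\E[U\chi_B]$. The norm on $\R^k$ is the maximum norm. Spaces of probability measures carry the weak topology, and lower semicontinuous is abbreviated to l.s.c. We set $0\cdot\infty=0$.

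\section{Problem formulation and background}\label{sec:problem}

\subsection{Problem formulation}

Let $\mu_0,\dots,\mu_n$ be probability measures on $\R$, increasing in convex order. In discrete time, fix integers $0=t_0<\dots<t_n=T$ and put $T_i:=t_i-t_{i-1}$. A \emph{discrete model} is a martingale $(S_t)_{t=0}^T$ with $S_{t_i}\sim\mu_i$ for each $i$. Its prices at the maturities and its period maxima are
\[
X_i:=S_{t_i}\quad(0\le i\le n),\qquad M_i:=\max_{t_{i-1}\le t\le t_i}S_t\quad(1\le i\le n).
\]
A \emph{continuous model} is a continuous martingale $(S_t)_{t\in[0,n]}$ with $S_i\sim\mu_i$. For such a model, $X_i$ and $M_i$ are defined in the same way with $t_i=i$.

Fix non-empty windows $W_1,\dots,W_d\subseteq\{1,\dots,n\}$ and floors $K_1,\dots,K_d\in[-\infty,\infty)$. We consider payoffs
\begin{equation}\label{eq:payoff}
\Phi(X,M):=\phi(X_0,\dots,X_n,Z_1,\dots,Z_d),\qquad Z_k:=K_k\vee\max_{i\in W_k}M_i .
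\end{equation}
Let $V_T$ and $V_\infty$ be the suprema of $\E[\Phi(X,M)]$ over discrete and continuous models, respectively. Thus $V_T$ is the exact MOT value, without a spatial grid or regularisation. The following is assumed throughout.

\begin{assumption}\label{ass}
\begin{enumerate}
\item[(i)] The law $\mu_n$ has a finite moment of some order $p>1$.
\item[(ii)] The function $\phi:\R^{n+1}\times\R^d\to\R$ is continuous and of at most linear growth. Its derivatives $\partial_k\phi:=\partial\phi/\partial z_k$ exist and are continuous, bounded and non-negative.
\item[(iii)] As $T\to\infty$, we have $T_i/T\to\theta_i>0$ for each $i$.
\end{enumerate}
\end{assumption}

\subsection{Financial examples}

\begin{example}[Lookback options]
Take the single window $\{1,\dots,n\}$. With $K_1=-\infty$, the payoff $Z_1-X_n$ is a floating strike lookback put. With $K_1=K$, the payoff $Z_1-K$ is a lookback call with fixed strike $K$.
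\end{example}

\begin{example}[Strips of lookbacks]\label{ex:strip}
The windows $W_i=\{i\}$, without floors, give the payoffs $\sum_i g_i(M_i)$, for which the maximum is reset at every maturity.
\end{example}

\subsection{The maximum of a continuous martingale}

Let $\pi$ be a probability measure on a Polish space carrying two real Borel functions $X$ and $M$. We call $\pi$ \emph{admissible at} $s\in\R$ if $X$ is integrable, $M\ge s\vee X$ almost surely, and
\begin{equation}\label{eq:adm}
\E_\pi[X-b;\,M\ge b]=0,\qquad b\ge s.
\end{equation}
By optional stopping, this holds for the terminal value and the maximum of a uniformly integrable continuous martingale started at $s$. Rogers \cite{Rog} proved the converse, which we will not need.

Put $H(b):=\pi(M\ge b)$. Subtracting \eqref{eq:adm} at two levels $b<b'$ gives $\E_\pi[M-X;\,b\le M<b']=\int_b^{b'}H$. Hence \eqref{eq:adm} is equivalent to $\E_\pi[X]=s$ together with
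\begin{equation}\label{eq:rogers}
\E_\pi[M-X;\,M\in\dd b]=H(b)\,\dd b\qquad\text{on }[s,\infty).
\end{equation}
In particular, the law of $M$ restricted to the event $\{X<M\}$ is absolutely continuous. The usual proof of Doob's inequality applies to \eqref{eq:adm} and gives
\begin{equation}\label{eq:doob}
\E_\pi[(M-s)^p]\le\Big(\frac p{p-1}\Big)^p\,\E_\pi[|X-s|^p].
\end{equation}

An admissible law can be \emph{sampled on a grid} $s=b_0<\dots<b_k$. For $j\le k$ let $S_j:=b_j$ if $M\ge b_j$ and $S_j:=X$ otherwise, and let $S_j:=X$ for $j>k$. By \eqref{eq:adm}, this is a martingale from $s$ to $X$ that needs $k+1$ steps. If $\underline M$ is the largest grid point not exceeding $M$, then
\begin{equation}\label{eq:grid}
0\le M-\max_jS_j\le(M-\underline M)\,\chi_{\{X<M\}}.
\end{equation}

For a bounded Borel weight $w\ge0$, define
\begin{equation}\label{eq:A}
R:=\frac{M-X}{H(M)},\qquad A(\pi,w):=\E_\pi\big[\sqrt{wR}\,\big].
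\end{equation}
By \eqref{eq:rogers}, the measure $\E_\pi[R;\,M\in\dd b]$ is Lebesgue measure on $\{b\ge s:H(b)>0\}$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:Abound}
A(\pi,w)^2\le\frac{\|w\|_\infty}{p-1}\,\E_\pi[(1+M-s)^p].
\end{equation}
Suppose that $X$ and $w$ are functions of $M$, and let $f$ be the density of $M$ on $\{X<M\}$. Then $R=1/f(M)$ on this event, so that
\begin{equation}\label{eq:barrier}
A(\pi,w)=\int\sqrt{w(b)f(b)}\,\dd b.
\end{equation}

\section{The first-order expansion}\label{sec:main}

\subsection{Statement of the result}

A \emph{skeleton} is a filtered probability space $(\Omega,(\F_i)_{i=0}^n,\Q)$ with adapted variables $X_i\sim\mu_i$ and $M_i$, such that for $i\ge1$ the conditional law of $(X_i,M_i)$ given $\F_{i-1}$ is almost surely admissible at $X_{i-1}$. The $\sigma$-algebra $\F_0$ need not be trivial. Every continuous model, observed at the maturities, is a skeleton. We denote a skeleton by $\Q$, and call it \emph{optimal} if it maximises $\E[\Phi]$ among skeletons.

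Say that period $i\in W_k$ \emph{leads} window $k$ if $i$ is the last index in $W_k$ with $M_i=Z_k$. The sensitivity of the payoff to $M_i$ is
\[
a_i(X,M):=\sum_{k=1}^d\partial_k\phi(X,Z)\,\chi_{\{i\text{ leads window }k\}}.
\]
For a skeleton, let $H_i(b):=\Q(M_i\ge b\mid\F_{i-1})$ and $w_i:=\E[a_i\mid\F_i]$, and define
\begin{equation}\label{eq:J}
A_i:=\E\Bigg[\sqrt{\frac{w_i\,(M_i-X_i)}{H_i(M_i)}}\;\Bigg|\;\F_{i-1}\Bigg],
\qquad
\J(\Q):=\sum_{i=1}^n\frac{\E[A_i^2]}{2\theta_i}.
\end{equation}
This is finite by \eqref{eq:doob} and \eqref{eq:Abound}.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, optimal skeletons exist and have value $V_\infty$. Moreover,
\[
\lim_{T\to\infty}T\,(V_\infty-V_T)=\Lambda:=\min\{\J(\Q):\Q\text{ is an optimal skeleton}\}.
\]
\end{theorem}

For ordinary lookbacks, the order $1/T$ is exact whatever the intermediate marginals are.

\begin{corollary}\label{cor:positive}
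Suppose that $\mu_0\ne\mu_n$, and that for some $k$ we have $W_k=\{1,\dots,n\}$, $K_k=-\infty$ and $\partial_k\phi>0$. Then $\Lambda>0$.
\end{corollary}

\begin{proof}
If $\J(\Q)=0$, then $a_i(M_i-X_i)=0$ almost surely for every $i$. The period $j$ leading window $k$ has $a_j>0$, so $X_j=M_j$. If $j<n$, then $M_{j+1}\ge X_j=M_j$, contrary to the choice of $j$. Hence $X_n=Z_k\ge X_0$ almost surely. Since the means agree, $\mu_0=\mu_n$.
\end{proof}

For the proof of Theorem~\ref{thm:main} we put skeletons in \emph{canonical form}. Working backwards, let
\[
y_n:=(X_n,M_n),\qquad \pi_{i+1}:=\mathrm{Law}(y_{i+1}\mid\F_i),\qquad y_i:=(X_i,M_i,\pi_{i+1}),
\]
with $y_0:=(X_0,\pi_1)$. Each $y_i$ takes values in a fixed Polish space. The variable $w_i$ is a Borel function of $(y_0,\dots,y_i)$, obtained by integrating $a_i$ against $\pi_n,\dots,\pi_{i+1}$ in turn, and
\[
A_i=A\big(\pi_i,w_i(y_0,\dots,y_{i-1},\cdot)\big).
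\]
Replacing $\F_i$ by $\sigma(y_0,\dots,y_i)$ thus changes neither $\E[\Phi]$ nor $\J$. We identify a skeleton with the law of $(y_0,\dots,y_n)$, and write $\J(\Q;\tilde a)$ for \eqref{eq:J} with other functions $\tilde a_i$ in place of $a_i$. The next lemma is proved in the appendix.

\begin{lemma}\label{lem:compact}
The set of skeletons is compact, and $\E[\Phi]$ is continuous on it. If the $\tilde a_i$ are bounded, non-negative and l.s.c.\ functions of $(X,M)$, then $\J(\cdot\,;\tilde a)$ is l.s.c.
\end{lemma}

The functions $a_i$ need not be l.s.c., because of ties. Define $a_i^\circ$ like $a_i$, but count window $k$ only if $i\in W_k$ and $M_i$ strictly exceeds $K_k$ and all other $M_j$, $j\in W_k$. Then $a_i^\circ$ is l.s.c. It differs from $a_i$ only on the $\F_i$-measurable event that $M_i$ equals a floor or one of $M_1,\dots,M_{i-1}$. On this event $M_i=X_i$ almost surely, by \eqref{eq:rogers}. Consequently,
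\begin{equation}\label{eq:ties}
\J(\Q)=\J(\Q;a^\circ).
\end{equation}

\subsection{From continuous to discrete models}

The following lemma supplies discrete models that lose little. Its proof is in the appendix.

\begin{lemma}\label{lem:sample}
Let $\pi$ be admissible at $s$ with $\E_\pi[|X|^p]<\infty$, let $w\ge0$ be bounded and Borel, and let $\gamma\in(0,1/4)$. For $N\ge1/\gamma$, consider the joint laws of $(S_0,\dots,S_N,y)$ under which $y\sim\pi$, the process $S$ is a martingale from $s$ to $X(y)$, and
\begin{equation}\label{eq:envelope}
e:=\big(M(y)-\max_jS_j\big)^+\le\frac{\Gamma}{N},\qquad \Gamma:=\frac{2(1+M(y)-s)^p}{(p-1)\gamma}.
\end{equation}
Such laws exist, and the infimum $c_N$ of $\E[w(y)e]$ over them satisfies
\[
\limsup_{N\to\infty}Nc_N\le\frac{A(\pi,w)^2}{2(1-4\gamma)}.
\]
\end{lemma}

\subsection{From discrete to continuous models}

A \emph{ladder} with $k\ge0$ rungs consists of levels $b_0<\dots<b_k$ and landing points $x_j<b_j$ for $j<k$. To \emph{run} it, start a Brownian motion at $b_0$. From $b_j$, with $j<k$, let it move until it leaves $(x_j,b_{j+1})$. Stop if it exits at $x_j$, and otherwise continue from $b_{j+1}$. Stop also on reaching $b_k$.

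Let $X$ and $M$ be the terminal value and the maximum of the run, and let $e$ be $M$ minus the highest level $b_j$ reached. The law of $(X,M)$ is admissible at $b_0$. On $[b_j,b_{j+1})$, the survival function and the density of $M$ are
\begin{equation}\label{eq:ladder}
H(b)=\frac{C_j}{b-x_j},\qquad f(b)=\frac{H(b)^2}{C_j},\qquad C_j:=H(b_j)(b_j-x_j).
\end{equation}

\begin{lemma}\label{lem:ladder}
The law of any discrete model can be generated period by period as follows. Given the discrete path up to $t_{i-1}$, draw a ladder with $b_0=X_{i-1}$ and at most $T_i$ rungs, with a continuation of the path up to $t_i$ attached to each of its $k+1$ outcomes. Run the ladder with an independent Brownian motion, and use the continuation attached to the outcome. This continuation ends at $X$ and has period maximum $M-e$.
\end{lemma}

\begin{proof}
Call a path $h$ a \emph{record} if it ends at time $t_{i-1}$, or at a strict new maximum of period $i$. Let $b$ be its last value. Let $\rho$ be the conditional law, given $h$, of the path up to the next record or up to $t_i$, whichever comes first. The last value has mean $b$ under $\rho$.

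On pairs $(h^-,h^+)$ of paths with last values $x<b<z$, define
\[
\lambda(\dd h^-,\dd h^+):=C^{-1}(z-x)\,\rho(\dd h^-)\rho(\dd h^+),
\]
where $C$ is the $\rho$-mean of the positive part of the increment. Put $\lambda:=0$ if $C=0$. Let $\rho_0$ be the restriction of $\rho$ to paths with last value $b$. Then $\rho_0+\lambda$ has mass one. Drawing from it, and resolving a pair into $h^+$ with probability $(b-x)/(z-x)$ and into $h^-$ otherwise, reproduces $\rho$.

Start from the path up to $t_{i-1}$ and draw from $\rho_0+\lambda$. If a single path is drawn, it extends to $t_i$; attach it to the current level, which is the top of the ladder. If a pair is drawn, add the landing point $x$ with $h^-$ attached, add the level $z$, and repeat from the record $h^+$. Each rung uses at least one date, so there are at most $T_i$ rungs. Running the ladder resolves the pairs with the required probabilities, and the claim follows by backward induction on the length of the record.
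\end{proof}

Concatenate the Brownian runs, each compressed into a unit time interval. This gives a continuous model with the same $X_i$ as the discrete model and with larger period maxima. Hence
\begin{equation}\label{eq:order}
V_T\le V_\infty .
\end{equation}
The next lemma, proved in the appendix, quantifies the gain.

\begin{lemma}\label{lem:gain}
Fix $L\ge1$. For $\eta\in(0,1)$ there are constants $N_\eta$ and $\varepsilon_\eta$, depending only on $L$ and $\eta$, with $\varepsilon_\eta\to0$ as $\eta\to0$, such that the following holds. Let $\pi$ be the law of a ladder with at most $N$ rungs. Let $w=w(M)$ take values in $[0,L]$, vanish outside $[-L,L]$, and be $L$-Lipschitz on each $[b_j,b_{j+1})$. Then
\[
A(\pi,w)^2\le2\exp(2\eta)\,(N+N_\eta)\,\E_\pi[w\,(e\wedge\eta)]+\varepsilon_\eta .
\]
\end{lemma}

\subsection{Proof of the expansion}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
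By Lemma~\ref{lem:compact} and \eqref{eq:ties}, the optimal skeletons form a non-empty compact set on which $\J$ attains its minimum $\Lambda$. Let $V^*\ge V_\infty$ be their value.

\emph{Upper bound.} Fix a canonical optimal skeleton $\Q$ with $\J(\Q)=\Lambda$, and fix $\gamma\in(0,1/4)$. For each $u=(y_0,\dots,y_{i-1})$, apply Lemma~\ref{lem:sample} with $\pi=\pi_i$, $s=X_{i-1}$, $w=w_i(u,\cdot)$ and $N=T_i$. The constraints and the objective are Borel in $u$ and in the joint law. Thus the infimum is universally measurable in $u$, and laws within $T^{-2}$ of it can be chosen in a universally measurable way \cite[Propositions 7.47 and 7.50]{BS}.

Draw $y_0$ and concatenate these laws. The result is a discrete model, coupled with $(y_0,\dots,y_n)\sim\Q$. It has the same $X_i$ as the skeleton, and its period maxima are at least $M_i-e_i$. Given $(y_0,\dots,y_i)$, the later $y_j$ are independent of $e_i$, so $\E[a_ie_i]=\E[w_ie_i]$. The envelopes in \eqref{eq:envelope} are integrable by \eqref{eq:doob}, and the reverse Fatou lemma gives
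\begin{equation}\label{eq:up}
\limsup_{T\to\infty}T\sum_i\E[a_ie_i]\le\frac{\Lambda}{1-4\gamma}.
\end{equation}

Let $\hat e_k:=e_i$ if period $i$ leads window $k$, and $\hat e_k:=0$ if no period does. The discrete counterpart of $Z_k$ is at least $Z_k-\hat e_k$. The loss of payoff is therefore at most
\[
\phi(X,Z)-\phi(X,Z-\hat e)
=\sum_ia_ie_i+\sum_k\hat e_k\int_0^1\big(\partial_k\phi(X,Z-v\hat e)-\partial_k\phi(X,Z)\big)\,\dd v .
\]
By \eqref{eq:envelope}, $T|\hat e|$ is bounded by a fixed integrable function of $(X,M)$. The last sum thus has expectation $o(1/T)$ by dominated convergence. Letting $\gamma\to0$ in \eqref{eq:up}, we obtain $\limsup_TT(V^*-V_T)\le\Lambda$. Together with \eqref{eq:order}, this also shows that $V^*=V_\infty$.

\emph{Lower bound.} For each $T$, take a discrete model within $T^{-2}$ of optimality and generate it as in Lemma~\ref{lem:ladder}. Let $M_i$ and $e_i$ refer to the run in period $i$. Let $\F_i'$ contain everything up to the end of that run, and let $\F_i$ also contain the next ladder with its attached paths. This defines a skeleton $\Q_T$ with value at least $V_T-T^{-2}$, and
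\begin{equation}\label{eq:low1}
V_\infty-V_T\ge\E[\Phi(X,M)-\Phi(X,M-e)]-T^{-2}.
\end{equation}
Pass to a subsequence along which $T(V_\infty-V_T)$ tends to its lower limit and $\Q_T\to\Q$. Since $V_T\to V_\infty$, the skeleton $\Q$ is optimal.

For an integer $L\ge1$ and $\zeta\in\R^{2n+1}$, set
\[
a_i^L(\zeta):=\Big(\min\Big\{\inf_{\zeta'}\big(a_i^\circ(\zeta')+L|\zeta-\zeta'|\big),\;L-|\zeta|\Big\}-\frac1L\Big)^+ .
\]
This function is $L$-Lipschitz, takes values in $[0,L]$, vanishes for $|\zeta|\ge L$, and increases to $a_i^\circ$ as $L\to\infty$. Moreover, $a_i^\circ(\zeta')\ge a_i^L(\zeta)$ whenever $|\zeta-\zeta'|\le L^{-2}$.

Let $\eta<L^{-2}$ and $\tilde e_i:=e_i\wedge\eta$. Along $v\mapsto M-v\tilde e$, each $Z_k$ is piecewise linear and non-increasing. Its slope is $-\tilde e_i$ wherever $M_i$ is the strict maximiser in \eqref{eq:payoff}. Hence
\begin{equation}\label{eq:low2}
\Phi(X,M)-\Phi(X,M-e)\ge\sum_i\tilde e_i\int_0^1a_i^\circ(X,M-v\tilde e)\,\dd v\ge\sum_ia_i^L(X,M)\,\tilde e_i .
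\end{equation}

Put $w_i':=\E[a_i^L\mid\F_i']$. The later periods depend on the run in period $i$ only through its outcome. Conditionally on $\F_{i-1}$, the weight $w_i'$ is therefore a function of $M_i$ that satisfies the hypotheses of Lemma~\ref{lem:gain}. Let $A_i^L$ be the variable $A_i$ of \eqref{eq:J}, formed with $a_i^L$. By concavity of the square root, replacing $\E[a_i^L\mid\F_i]$ by $w_i'$ can only increase $A_i^L$. It follows that
\[
\E[a_i^L\tilde e_i]=\E[w_i'\tilde e_i]\ge\frac{\E[(A_i^L)^2]-\varepsilon_\eta}{2\exp(2\eta)(T_i+N_\eta)}.
\]
Combining this with \eqref{eq:low1}, \eqref{eq:low2} and Lemma~\ref{lem:compact} yields
\[
\liminf_{T\to\infty}T(V_\infty-V_T)\ge\exp(-2\eta)\Big(\J(\Q;a^L)-\sum_i\frac{\varepsilon_\eta}{2\theta_i}\Big).
\]
Let $\eta\to0$ and then $L\to\infty$. By monotone convergence and \eqref{eq:ties}, the right-hand side tends to $\J(\Q)\ge\Lambda$.
\end{proof}

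\section{Explicit results}\label{sec:explicit}

\subsection{Strips of lookbacks}

Let $c_i(b):=\int(x-b)^+\mu_i(\dd x)$. The pair $(\mu_{i-1},\mu_i)$ is \emph{irreducible} if $\{c_i>c_{i-1}\}$ is an interval of full $\mu_{i-1}$-measure. Its right endpoint is then $r_i:=\sup\operatorname{supp}\mu_i$. For $b<r_i$, put
\[
G_i(b):=\inf_{x<b}\frac{c_i(x)-c_{i-1}(b)}{b-x},\qquad \xi_i(b):=F_i^{-1}\big(1-G_i(b)\big),
\]
where $F_i^{-1}$ is the quantile function of $\mu_i$. Hobson \cite{H98b} showed that some continuous martingale from $\mu_{i-1}$ to $\mu_i$ has a maximum with survival function $G_i$; see also \cite{Cox08}. For $x\le b<r_i$, define
\[
f_{i,x}(b):=\frac1{b-\xi_i(b)}\exp\Big(-\int_x^b\frac{\dd v}{v-\xi_i(v)}\Big).
\]

\begin{theorem}\label{thm:strip}
Suppose that all pairs $(\mu_{i-1},\mu_i)$ are irreducible. Let $\Phi=\sum_ig_i(M_i)$, where each $g_i'$ is continuous, bounded and strictly positive. Then
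\[
\Lambda=\sum_{i=1}^n\frac1{2\theta_i}\int\Big(\int_x^{r_i}\sqrt{g_i'(b)f_{i,x}(b)}\,\dd b\Big)^2\mu_{i-1}(\dd x).
\]
\end{theorem}

\begin{proof}
In any skeleton, \eqref{eq:adm} gives, for $x<b$,
\begin{equation}\label{eq:hobson}
(b-x)\,\Q(M_i\ge b)+c_{i-1}(b)=\E[X_i-x;\,M_i\ge b]\le c_i(x).
\end{equation}
Thus $\Q(M_i\ge b)\le G_i(b)$. Also, $M_i\le r_i$ by \eqref{eq:adm}. Concatenating Hobson's martingales attains all these bounds. Since $g_i'>0$, every optimal skeleton has $\Q(M_i\ge b)=G_i(b)$ for almost every $b<r_i$.

Take such a level $b$ with $\mu_{i-1}((-\infty,b))>0$. The quotient defining $G_i(b)$ tends to $\infty$ as $x\uparrow b$, and tends to $1$ from below as $x\to-\infty$. Its infimum is therefore attained at some $x_b$, and $G_i(b)\le1$ gives $b-x_b\ge c_i(b)-c_{i-1}(b)$. Equality in \eqref{eq:hobson} forces
\[
X_i\ge x_b\ \text{ on }\{M_i\ge b\},\qquad X_i\le x_b\ \text{ on }\{M_i<b\}.
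\]
Apply this on a countable dense set of levels. We find that $X_i$ and $M_i$ are comonotone, and that $M_i-X_i\ge(c_i-c_{i-1})(M_i)>0$ on $\{M_i<r_i\}$. Hence $M_i$ has no atoms below $r_i$, and $X_i=\xi_i(M_i)$ on $\{M_i<r_i\}$.

Conditionally on $\F_{i-1}$, identity \eqref{eq:rogers} now reads $-(b-\xi_i(b))H_i'(b)=H_i(b)$ on $(X_{i-1},r_i)$. The conditional density of $M_i$ on this interval is thus $f_{i,X_{i-1}}$. Since $w_i=g_i'(M_i)$, equation \eqref{eq:barrier} shows that $\J$ has the stated value for every optimal skeleton.
\end{proof}

\subsection{The maximum of the maximum}

Let $n=1$ and $\mu_0=\delta_s$, and let $\mu:=\mu_1$ be non-degenerate. The pair is then irreducible, and $G:=G_1$ is the survival function of the Az\'ema--Yor maximum. This law has the positive density $f:=f_{1,s}$ on $(s,r)$, where $r:=r_1$, and an atom of size $\alpha:=\mu(\{r\})$ at $r$; here $\alpha=0$ if $r=\infty$. Theorem~\ref{thm:strip} becomes
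\begin{equation}\label{eq:AY}
V_T=V_\infty-\frac1{2T}\Big(\int_s^r\sqrt{g'(b)f(b)}\,\dd b\Big)^2+o\Big(\frac1T\Big).
\end{equation}

\begin{example}[Three terminal laws]
Let $g(b)=b$. If $\mu$ is uniform on $[0,1]$, then $f=2$ on $(1/2,1)$ and $\Lambda=1/4$. If $\mu$ is standard exponential, then $f(b)=\exp(1-b)$ on $(1,\infty)$ and $\Lambda=2$. If $\mu=(1-s)\delta_0+s\delta_1$, then $f(b)=s/b^2$ and $\Lambda=\frac s2\log^2s$. This last value agrees with the exact formula $V_T=s+sT(1-s^{1/T})$ of \cite{HiK}.
\end{example}

The computations in \cite{EKK} also compare distribution functions. For these, the sharp rate depends on $\mu$ only through $\alpha$.

\begin{corollary}\label{cor:kolmogorov}
Let $\mu$ be non-degenerate, with mean $s$ and a finite moment of order $p>1$. Let $\kappa_T$ be the infimum, over $T$-step martingales from $s$ to $\mu$, of the Kolmogorov distance between the law of the maximum and that of the Az\'ema--Yor maximum. Then
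\[
\lim_{T\to\infty}T\kappa_T=\frac{1-\alpha}2 .
\]
\end{corollary}

\begin{proof}
If $g'$ is also integrable, then $V_\infty-V_T\le\kappa_T\int g'$. By \eqref{eq:AY},
\[
\liminf_{T\to\infty}T\kappa_T\ge\frac{\big(\int\sqrt{g'f}\big)^2}{2\int g'}.
\]
Letting $g'\to f$ in $L^1(\R)$ gives the lower bound $\frac12\int f=(1-\alpha)/2$.

Conversely, let $\delta:=(1-\alpha)/(T-1)$ and let $U$ be an independent uniform variable on $(0,1)$. Sample the Az\'ema--Yor law on the grid given by $b_0=s$ and $G(b_j)=1-(j-1+U)\delta$ for $1\le j\le T-1$. Fix $b\in(s,r)$. Given $U$, the probability that the discrete maximum is at least $b$ is no less than the largest element of $1-U\delta+\delta\mathbb Z$ not exceeding $G(b)$. Indeed, this element is either $G(b_j)$ for some $b_j\ge b$, or it is at most $\alpha$. Its mean is $G(b)-\delta/2$, so $\kappa_T\le\delta/2$.
\end{proof}

\subsection{The role of the minimum and of monotonicity}

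\begin{example}[Squared terminal drawdown]
Let $n=1$ and $\mu_0=\delta_s$, and let $\mu_1$ have compact support. The payoff $(M_1-X_1)^2$ satisfies Assumption~\ref{ass} after modification outside the attainable values. By \eqref{eq:rogers}, its expectation equals the variance of $\mu_1$ in every skeleton, so every skeleton is optimal. Here $w_1=2(M_1-X_1)$, and Theorem~\ref{thm:main} gives
\[
\Lambda=\min_{\Q}\;\E\Big[\Big(\int_s^\infty\sqrt{H_1(b)}\,\dd b\Big)^2\Big].
\]
The continuous-time problem is trivial, but its correction is an optimal embedding problem.
\end{example}

\begin{remark}
Monotonicity in the maximum cannot be dropped. For every $T$, the smallest expected maximum of a discrete model from $s$ to $\mu$ is $\int(s\vee x)\,\mu(\dd x)$, attained by a single jump. For $\mu=\frac12(\delta_0+\delta_1)$ this equals $3/4$, whereas every continuous model gives $(1+\log2)/2$. The approximation of the Perkins embedding suggested in \cite[Remark 5.5]{EKK} therefore requires a restriction on the jumps.
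\end{remark}

\section{Summary and future work}

Under Assumption~\ref{ass}, we have identified the first-order difference between the discrete-time and continuous-time robust upper prices of options on maxima. It is a quantisation cost, minimised over the continuous-time optimisers. The constant is explicit in the cases of Theorem~\ref{thm:strip}; in general we have only its variational description.

Two questions remain open. The first is the size of the $o(1/T)$ term, which would determine the accuracy of extrapolating computed prices in $T$. The second concerns payoffs that involve both the maximum and the minimum. There a fall need not end the period, and the available dates must be shared between the two extrema.

\appendix
\section*{Appendix: Additional proofs}

\begin{proof}[Proof of Lemma~\ref{lem:compact}]
By \eqref{eq:doob}, the vectors $(X,M)$ are bounded in $L^p$ over all skeletons. Their laws are therefore tight, and $\Phi$ is uniformly integrable, which gives the continuity of $\E[\Phi]$. The mean measure of $\pi_{i+1}$ is the law of $y_{i+1}$. By Markov's inequality and Prokhorov's theorem, tightness of the laws of $y_{i+1}$ implies tightness of the laws of $\pi_{i+1}$. Backward induction shows that the set of skeletons is tight.

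A law of $(y_0,\dots,y_n)$ is a canonical skeleton exactly when $X_i\sim\mu_i$, $M_i\ge X_{i-1}\vee X_i$, and each of
\[
\psi(y_i)-\int\psi\,\dd\pi_i,\qquad X_i-X_{i-1},\qquad h(M_i)(M_i-X_i)-\int_{X_{i-1}}^{M_i}h(b)\,\dd b
\]
is orthogonal to all bounded continuous functions of $(y_0,\dots,y_{i-1})$. Here $\psi$ ranges over bounded continuous functions, and $h$ over continuous functions of compact support; the last condition is \eqref{eq:rogers}. Since the marginals are fixed and integrable, these conditions pass to weak limits. This proves compactness.

If $F\ge0$ is l.s.c., then so is $(u,\pi)\mapsto\int F(u,\pi,y)\,\pi(\dd y)$. Repeated use of this fact shows that $w_i$, formed with $\tilde a_i$, is l.s.c.\ in $(y_0,\dots,y_i)$. The map $(\pi,b)\mapsto\pi(M\ge b)$ is upper semicontinuous, so the integrand defining $A_i$ is l.s.c. Hence $A_i$ is l.s.c.\ in $(y_0,\dots,y_{i-1})$, and $\E[A_i^2]$ is l.s.c.\ in $\Q$.
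\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
\emph{Step 1: a reserve grid.} Let $\psi(b):=1-(1+b-s)^{1-p}$ for $b\ge s$. The reserve grid consists of the points $\psi^{-1}(j/\lfloor\gamma N\rfloor)$ with $0\le j<\lfloor\gamma N\rfloor$. Since $\psi$ is concave, any grid containing it satisfies
\[
M-\underline M\le\frac1{\lfloor\gamma N\rfloor\,\psi'(M)}\le\frac\Gamma N .
\]
In view of \eqref{eq:grid}, this proves existence. If $A:=A(\pi,w)$ is zero, then $w=0$ almost surely on $\{X<M\}$, and $c_N=0$. Assume from now on that $A>0$.

\emph{Step 2: the density of levels.} Fix $\delta>0$. Since $M$ has no atoms on $\{X<M\}$, there is $c>s$ with $H(c)>0$ and $\E_\pi[\Gamma;\,X<M,\ M\ge c]\le\delta$. On $B:=\{X<M<c\}$, let
\[
\nu^*:=(1-4\gamma)A^{-1}\sqrt{w/R}.
\]
Choose a strictly positive simple function $\nu$ on $B$ with $\nu^*\wedge\delta^{-1}\le\nu\le\nu^*+\gamma/(c-s)$. As $\E_\pi[R;B]=c-s$, we have
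\begin{equation}\label{eq:budget}
\E_\pi[\nu R;B]\le1-3\gamma,\qquad \E_\pi[w/\nu;B]\le\frac{A^2}{1-4\gamma}+\delta\|w\|_\infty .
\end{equation}
Let $B_1,\dots,B_m$ be the sets on which $\nu$ takes its values $\nu_1,\dots,\nu_m$. By \eqref{eq:rogers}, there is a probability kernel $q(b,\dd y)$, concentrated on $B\cap\{M=b\}$ for almost every $b\in(s,c)$, such that
\[
\chi_B(y)\,\pi(\dd y)=\int_s^c\frac{H(b)}{b-X(y)}\,q(b,\dd y)\,\dd b .
\]
Write $q_k(b):=q(b,B_k)$.

\emph{Step 3: cells.} Fix $\varepsilon\in(0,1)$. Choose a partition $s=d_0<\dots<d_L=c$ of mesh at most $\varepsilon$, with cells $I_l:=(d_l,d_{l+1})$, such that
\[
\pi(M\ge d_{l+1})\ge(1-\varepsilon)\,\pi(M>d_l),\qquad 0\le l<L.
\]
This is possible because $\log H$ is bounded and monotone on $[s,c]$, and the property is preserved under refinement. Let $\bar q_{lk}$ be the average of $q_k$ over $I_l$. Call $b\in I_l$ \emph{good} if $|q_k(b)-\bar q_{lk}|\le\varepsilon$ for all $k$. Cell averages converge in $L^1$ as the mesh vanishes, so we may assume that the other levels have Lebesgue measure at most $\varepsilon$.

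Let $\rho_l$ be $\pi$ conditioned on $\{M>d_l\}$, with all outcomes in $\{M\ge d_{l+1}\}$ replaced by a symbol $\dagger$ for which $X=M=d_{l+1}$. By \eqref{eq:adm} and \eqref{eq:rogers}, $\rho_l$ is admissible at $d_l$. Also, $\rho_l(\dagger)\ge1-\varepsilon$.

\emph{Step 4: an exact decomposition in each cell.} Put $\alpha_{lk}:=(1-\varepsilon)(\bar q_{lk}-\varepsilon)^+$. If $\alpha_{lk}>0$, let $q^k(b,\cdot)$ be $q(b,\cdot)$ conditioned on $B_k$ at the good levels of $I_l$, and $q(b,\cdot)$ itself at the others. In both cases
\begin{equation}\label{eq:dom}
\sum_k\alpha_{lk}\,q^k(b,\cdot)\le(1-\varepsilon)\,q(b,\cdot).
\end{equation}
Define
\begin{align*}
h_k(b)&:=\exp\Big(-\int_{d_l}^b\!\int\frac{q^k(v,\dd y)}{v-X(y)}\,\dd v\Big),\\
\rho_l^k(\dd y)&:=\int_{I_l}\frac{h_k(b)}{b-X(y)}\,q^k(b,\dd y)\,\dd b+h_k(d_{l+1})\,\delta_\dagger(\dd y).
\end{align*}
The exponent is finite by \eqref{eq:dom}, since $H\ge H(c)>0$. Under the probability measure $\rho_l^k$, the survival function of $M$ is $h_k$ and \eqref{eq:rogers} holds. Integrating \eqref{eq:rogers} gives $\E[M-X]=\E[M]-d_l$, so $\rho_l^k$ is admissible at $d_l$.

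On $I_l$ we have $h_k\le1$ and $H/\pi(M>d_l)\ge1-\varepsilon$. Together with \eqref{eq:dom} and $\sum_k\alpha_{lk}\le1-\varepsilon\le\rho_l(\dagger)$, this shows that $\sum_k\alpha_{lk}\rho_l^k\le\rho_l$. Write the remainder as $\alpha_{l0}\rho_l^0$, with $\rho_l^0$ a probability measure. Since \eqref{eq:adm} is linear, $\rho_l^0$ is admissible at $d_l$ as well.

\emph{Step 5: labels.} Draw independent labels $k_l\in\{0,\dots,m\}$ with probabilities $\alpha_{lk}$, and generate $y$ by climbing from $d_0$. On arrival at $d_l$ with $l<L$, stop with probability $\pi(M=d_l\mid M\ge d_l)$, in which case $y$ is drawn from $\pi(\cdot\mid M=d_l)$. Otherwise draw $y$ from $\rho_l^{k_l}$, and move on to $d_{l+1}$ if the result is $\dagger$. On arrival at $c$, draw $y$ from $\pi(\cdot\mid M\ge c)$.

Each label is independent of arrival at its cell, so $y\sim\pi$. Given all the labels, the law of $y$ is admissible at $s$. This follows by backward induction over the cells, because the continuation from $d_{l+1}$ gives $X$ the mean $d_{l+1}$.

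Say that a \emph{mismatch} occurs if $y\in B_k$ and $M\in I_l$ for some $k$ and $l$, but $k_l\ne k$. Given $y\in B_k$ with $M=b$ a good level of $I_l$, the conditional probability that $k_l=k$ is at least
\[
\frac{\alpha_{lk}h_k(b)}{q_k(b)}\ge\frac{\alpha_{lk}-\varepsilon}{q_k(b)}\ge1-\frac{4\varepsilon}{q_k(b)}.
\]
Here we used $\alpha_{lk}(1-h_k(b))\le1-\rho_l(\dagger)\le\varepsilon$; the final bound is trivial if $\alpha_{lk}=0$. Now $q_k(M)>0$ almost surely on $B_k$, and $M$ is absolutely continuous on $B$. The probability of a mismatch therefore tends to zero with $\varepsilon$.

Put $\nu_0:=0$, and say that an \emph{overflow} occurs if $\sum_l\nu_{k_l}|I_l|>1-2\gamma$. This sum has mean at most
\[
\int_s^c\sum_k\nu_kq_k(b)\,\dd b=\E_\pi[\nu R;B]\le1-3\gamma,
\]
and variance at most $\varepsilon(c-s)\max_k\nu_k^2$. The probability of an overflow thus also tends to zero with $\varepsilon$. Let $D_\varepsilon$ be the event that a mismatch or an overflow occurs.

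\emph{Step 6: sampling.} Given the labels, sample the conditional law of $y$ on the following grid. In case of overflow, use the reserve grid alone. Otherwise add the points $d_0,\dots,d_{L-1}$ and, for each $l$ with $k_l\ge1$, the points of $(\nu_{k_l}N)^{-1}\mathbb Z$ in $I_l$. The grid has at most $(1-\gamma)N+2L$ points, which is at most $N$ for large $N$. We obtain an $N$-step martingale from $s$ to $X$ that satisfies \eqref{eq:envelope}.

Let $\mathrm{fr}$ denote the fractional part. On $B\setminus D_\varepsilon$ we have $Ne\le\mathrm{fr}(\nu NM)/\nu$ almost surely, and $e=0$ on $\{X=M\}$. Consequently,
\[
Nc_N\le\E_\pi\Big[\frac w\nu\,\mathrm{fr}(\nu NM);B\Big]+\|w\|_\infty\big(\E[\Gamma;D_\varepsilon]+\delta\big).
\]
For $h\in L^1(\R)$, approximation by step functions shows that $\int h(b)\,\mathrm{fr}(tb)\,\dd b\to\frac12\int h$ as $t\to\infty$. Applied on each $B_k$, this shows that the first term tends to $\frac12\E_\pi[w/\nu;B]$. Let $N\to\infty$, then $\varepsilon\to0$ and finally $\delta\to0$. The claim follows from \eqref{eq:budget}.
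\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gain}]
By \eqref{eq:barrier}, $A:=A(\pi,w)=\int\sqrt{wf}$. Since $\int_{-L}^L\sqrt f\le\sqrt{2L}$, we have $A\le\sqrt2\,L$.

Choose an integer $m$, depending only on $\eta$, with $\exp(-m\eta)\le\eta$. Divide $[b_0,b_k)\cap[-L,L]$ at the levels $b_j$, at the multiples of $\eta$, and at the points where $H$ equals one of $\exp(-\eta),\dots,\exp(-m\eta)$. This produces at most $N+N_\eta$ intervals, for a suitable $N_\eta$. Those on which $H\le\exp(-m\eta)$ carry probability at most $\eta$ in total. By the Cauchy--Schwarz inequality, they contribute at most $L\sqrt{2\eta}$ to $A$.

Let $I$ be one of the remaining intervals, and put $w_I:=\inf_Iw$ and $f_I:=\sup_If$. On $I$, the function $H$ varies by a factor of at most $\exp(\eta)$, so \eqref{eq:ladder} gives $f\ge\exp(-2\eta)f_I$. When $M\in I$, the variable $e\wedge\eta$ is at least the distance from $M$ to the left end of $I$. Hence
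\[
\E_\pi[w\,(e\wedge\eta);\,M\in I]\ge\tfrac12\exp(-2\eta)\,w_If_I|I|^2 .
\]
On the other hand, $\sqrt w\le\sqrt{w_I}+\sqrt{L\eta}$ on $I$. Summing over the intervals and using the Cauchy--Schwarz inequality once more, we obtain
\[
A-2L\sqrt{2\eta}\le\sum_I\sqrt{w_If_I}\,|I|\le\Big(2\exp(2\eta)(N+N_\eta)\,\E_\pi[w\,(e\wedge\eta)]\Big)^{1/2}.
\]
Since $A\le\sqrt2\,L$, the assertion holds with $\varepsilon_\eta:=8L^2\sqrt\eta$.
\end{proof}

\end{document}
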